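# A Size Hierarchy for Certified Neural Networks: Intervals, Linear Relaxations and Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness verifiers for neural networks fall into three main families: interval propagation, linear relaxations and semidefinite programs. Interval propagation already admits a universal approximation theorem, and training for it often beats training for tighter relaxations. This leaves open whether a tighter verifier can always be traded for a moderately larger network. We prove that it cannot, at either step. We give a task in dimension $d$ on which a network with $O(d)$ neurons is fully certified by a linear relaxation, while interval propagation needs $2^{d^{\Omega(1)}}$ neurons to exceed 51% certified accuracy. On a second task, a network with $O(d)$ neurons is fully certified by the standard semidefinite relaxation, while linear relaxations need $2^{d^{\Omega(1)}}$ neurons to exceed 51%. The latter bound covers multi-neuron relaxations with recursively tightened bounds. Both separations are unconditional and allow arbitrary depth and real weights.

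## 1 Introduction

A certified classifier consists of a network and a verifier that proves its predictions stable under perturbation. Exact verification is intractable, so verifiers relax the network. In increasing order of cost, they use intervals (Gowal et al. 2018), linear inequalities (Weng et al. 2018; Zhang et al. 2018; Singh et al. 2019a) or semidefinite constraints (Raghunathan, Steinhardt, and Liang 2018).

Verifiers are usually compared on a fixed network. In certified training, however, the network is chosen for the verifier, and this changes the picture. Every continuous function on a compact set can be approximated by a network whose interval bounds are nearly exact (Baader, Mirman, and Vechev 2020). In experiments, interval training often outperforms training with tighter relaxations (Jovanović et al. 2022). Both facts are consistent with the possibility that anything a strong verifier certifies, a weak one certifies on a different network of comparable size.

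We rule out this possibility. Our contributions are: (i) an exponential separation between the network sizes needed by intervals and by linear relaxations (Theorem 1); (ii) an exponential separation between linear and semidefinite relaxations (Theorem 2); (iii) a construction of linear functionals that fool linear certificates exactly, whatever the magnitude of their coefficients (Lemma 5). Throughout, exponential means $2^{d^{\Omega(1)}}$.

In both tasks the two classes are at $\ell_\infty$ distance 2, so no radius of 1 or more is attainable. With a small network, the stronger verifier certifies every example at any prescribed radius below 1. The weaker verifier does barely better than a constant classifier already at radius $1/2$.

## 2 Background and notation

A *network* is a feedforward ReLU network $f:\mathbb R^d\to\mathbb R$ with arbitrary real weights, depth and skip connections. Its *size* $S$ is $d$ plus the number of neurons. Its *features* are the input coordinates, the pre-activations $p$, the post-activations $p_+=\max(p,0)$, and the output.

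A *task* draws a positive or a negative example, each with probability $1/2$. The *box* of an example is the closed $\ell_\infty$ ball of radius $\rho$ around it. A verifier *certifies* a positive example if it proves $f>0$ on the box, and a negative example if it proves $f<0$. The probability of this event is the *certified accuracy*.

**Intervals.** Split the affine maps into scalings, shifts and binary additions, obtaining $O(S^2)$ gates with at most two arguments each. Interval bound propagation (IBP) starts from the sides of the box. It assigns to each gate a closed interval containing all values that the gate takes on the product of the intervals of its arguments.

**Linear relaxations.** The *triangle verifier* proceeds layer by layer. It bounds each pre-activation by linear programming over the constraints collected so far. It then replaces the neuron by the convex hull of the ReLU graph between these bounds. A neuron is *stable* if its bounds fix its sign weakly, in which case the replacement is exact.

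Our lower bound holds for a more general model. A *template* of order $\kappa$ is a signed sum of at most $\kappa$ features. A *guard* of order $\kappa$ is a product of at most $\kappa$ indicators $\mathbf 1[p>0]$ or $\mathbf 1[p\le0]$. There are at most $(5S)^\kappa$ of each.

**Definition 1 (Linear certificate).** A linear certificate of order $\kappa$ and length $\ell$ on a box is a list of inequalities $g_1\le u_1,\dots,g_\ell\le u_\ell$, with templates $g_t$ and real numbers $u_t$. Each inequality either is a face of the box or satisfies an identity of functions on $\mathbb R^d$,

$$u_t-g_t=\sum_k\lambda_k\,G_k\,\sigma_k. \tag{1}$$

Here $\lambda_k\ge0$, each $G_k$ is a guard, and each $\sigma_k$ is $1$, or $|p|$ for a pre-activation $p$, or $u_s-g_s$ with $s<t$. The list ends with $-f\le u_\ell<0$ for a positive example and with $f\le u_\ell<0$ for a negative one.

Certificates are sound, by induction on $t$. They may depend on the box in any way.

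**Proposition 1.** *Let $\xi$ be a tuple of features. Let $K$ be the polytope defined by some earlier inequalities on $\xi$, including an upper and a lower bound on each entry. Let $p_1,\dots,p_k$, with $k\le\kappa$, be pre-activations that are affine in $\xi$. Every affine function of $(\xi,(p_1)_+,\dots,(p_k)_+)$ that is nonnegative for $\xi\in K$ has the form of the right side of (1).*

*Proof.* Split the function using the $2^k$ guards that fix the signs of $p_1,\dots,p_k$. On each guard it equals an affine function of $\xi$, which is nonnegative on the intersection of $K$ with the corresponding constraints $\pm p_i\ge0$. If this intersection is nonempty, Farkas' lemma writes the function as a nonnegative combination of $1$ and the slacks of the constraints. If it is empty, then $-1$ is such a combination, and the two-sided bounds make every affine function one too. On the guard, the slack $\pm p_i$ equals $|p_i|$. ∎

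By linear programming duality, every bound obtained by optimizing over such inequalities satisfies (1). Order 1 therefore covers Fast-Lin, CROWN, DeepPoly, the triangle verifier, and the multi-input hull of Anderson et al. (2020). Order $\kappa$ covers k-ReLU and PRIMA with octahedral constraints on groups of $\kappa$ neurons (Singh et al. 2019b; Müller et al. 2022). A verifier that bounds each template once has $\ell\le(5S)^\kappa$.

**Semidefinite relaxation.** We state the *SDP verifier* of Raghunathan, Steinhardt, and Liang (2018) in vector form. A unit vector $e$ represents the constant 1. Every feature is represented by a vector, and the affine relations of the network are kept. Each neuron $z=p_+$ contributes

$$\langle z,e\rangle\ge0,\qquad\langle z-p,e\rangle\ge0,\qquad\langle z,z-p\rangle=0. \tag{2}$$

Each input or post-activation $z$ with IBP interval $[l,u]$ contributes $\langle z-le,z-ue\rangle\le0$. The verifier bounds $\langle f,e\rangle$ over all feasible vectors. Adding the triangle constraints (Batten et al. 2021) gives a verifier that dominates the triangle verifier, which in turn dominates IBP. Our upper bound does not need these additional constraints.

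## 3 Related Work

Baader, Mirman, and Vechev (2020) and Wang et al. (2022) prove universal approximation for IBP, using networks of exponential size. Wang et al. also show that constructing such networks is computationally hard. Mirman, Baader, and Vechev (2022) establish limits on exact interval analysis. Salman et al. (2019) study the limits of single-neuron relaxations on fixed networks.

The closest work is that of Baader et al. (2024), who ask whether tighter relaxations make certified networks more expressive. They compare the functions that can be analyzed exactly under different single-neuron relaxations. Mao, Zhang, and Vechev (2024) extend this study to multi-neuron relaxations. These results concern exact bounds. They do not exclude a slightly larger network whose bounds are good enough to certify the same examples. We know of no published superpolynomial separation between the network sizes required by these three families.

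Our methods come largely from complexity theory. Interval bounds behave like monotone real circuits (Pudlák 1997), much as hazard-free circuits reduce to monotone ones (Ikenmeyer et al. 2019). Theorem 1 is a counterpart of the separation between span programs and monotone circuits by Göös et al. (2019). Its lower bound follows the lifting method of Garg et al. (2018) and Lovett et al. (2022), with the dense sets of Göös et al. (2016).

Linear certificates are related to monotone linear programming circuits (de Oliveira Oliveira and Pudlák 2019; Hrubeš 2020). The obstacle in these models is that large coefficients amplify any approximation error. Lemma 5 combines the approximate positivity argument of Kothari, Meka, and Raghavendra (2017) with the parity and rank argument of Pitassi and Robere (2018). We turn the latter into a small exact correction, and add a reweighting step that makes positivity exact. The underlying contradiction is the pigeonhole principle, which is hard for local linear reasoning (Dantchev, Martin, and Rhodes 2009) and easy for semidefinite reasoning (Grigoriev, Hirsch, and Pasechnik 2002).

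## 4 Pieces and max–min envelopes

This section develops the tools shared by both lower bounds. Let $q$ be a sufficiently large multiple of 2000, and set

$$m=q^{80},\qquad w_1=q/2000,\qquad w_2=q/100,\qquad w_3=q/2.$$

Each task is built on $n$ Boolean variables, with $q\le n\le2q^2$. Negative examples are indexed by uniform $y\in Y=[m]^n$. Positive examples are indexed by uniform *tables* $c\in\{0,1\}^{n\times m}$. Together they define an assignment $c(y)=(c_{i,y_i})_{i\le n}$. The *mass* of $Z\subseteq Y$ is $|Z|/|Y|$.

A *pattern* on $I\subseteq[n]$ is an element $\alpha\in[m]^I$, and its *width* is $|\alpha|=|I|$. It defines a set $[\alpha]=\{y:y_I=\alpha\}$ and a partial assignment $c(\alpha)\in\{0,1\}^I$. There are at most $m^{2w}$ patterns of width at most $w$.

Each task comes with a family of *admissible* partial assignments to at most $q$ variables. The family contains the empty assignment and is closed under restriction. Once $c$ is fixed, we call $\alpha$ admissible if $c(\alpha)$ is.

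For $T\subseteq[n]$, write $\chi_T(z)=(-1)^{\sum_{i\in T}z_i}$. Since $nq^{-10}\le q^{-7}$,

$$\sum_{T\ne\emptyset}q^{-10|T|}\le\frac12,\qquad 2^{q/2}\sum_{|T|>q/2}q^{-10|T|}\le q^{-3q}. \tag{3}$$

**Definition 2 (Piece).** Let $1\le w\le q$, and let $\alpha$ be a pattern on $I$ with $|I|\le w$. A *$w$-piece with core $\alpha$* is a set $D\subseteq[\alpha]$ of mass at least $m^{-w}$ such that

$$\Pr_{y\in D}\big[y\in[\beta]\big]\le w\,m^{-|\beta|/2}$$

for every pattern $\beta$ on a set disjoint from $I$.

**Lemma 1.** *Every set $Z$ of mass at least $m^{-w/2}$ contains a $w$-piece.*

*Proof.* Choose $\alpha$ maximizing $m^{|\alpha|/2}\Pr_{y\in Z}[y\in[\alpha]]$, and let $D=Z\cap[\alpha]$. Comparing with the empty pattern, and using the mass of $Z$, we get

$$m^{-|\alpha|/2}\le\Pr_{y\in Z}\big[y\in[\alpha]\big]\le m^{w/2-|\alpha|}.$$

Thus $|\alpha|\le w$ and $D$ has mass at least $m^{-w}$. Comparing with the extensions of $\alpha$ gives the remaining condition. ∎

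**Lemma 2 (Mixing).** *Fix a piece $D$ with core on $I$, a nonempty $T\subseteq[n]\setminus I$, and a function $\omega:D\to[-1,1]$. With probability at least $1-2^{-q^{10}}$ over $c$,*

$$\big|\mathbb E_{y\in D}\,\omega(y)\chi_T(c(y))\big|\le q^{-10|T|}.$$

*Proof.* Let $k=|T|$. The expectation is a multilinear polynomial $P$ of degree $k$ in the signs $(-1)^{c_{i,j}}$. It has one coefficient for each pattern $\beta$ on $T$, of magnitude at most $\Pr_{y\in D}[y\in[\beta]]$. Hence $\|P\|_2^2\le q\,m^{-k/2}$.

The hypercontractive inequality states that $\|P\|_r\le(r-1)^{k/2}\|P\|_2$ for $r\ge2$ (O'Donnell 2014, Theorem 9.21). For $r=q^{10}$ this gives $\|P\|_r\le q^{-14k}\le q^{-10k}/2$. Apply Markov's inequality to $|P|^r$. ∎

**Definition 3 (Envelope).** For a width $w$, a set $Z\subseteq Y$ and a function $g:Z\to\mathbb R$, let

$$\tau_\alpha(g)=\max_D\min_{y\in D}g(y),\qquad\widehat g(y)=\max_{|\alpha|\le w,\ y\in[\alpha]}\tau_\alpha(g).$$

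The first maximum ranges over $w$-pieces $D\subseteq Z$ with core $\alpha$, and is $-\infty$ if there are none.

The envelope is monotone in $g$. As a max–min expression it also commutes with thresholding, by the homomorphism from Gödel to Boolean semantics (see Daniele and van Krieken 2025). In particular, $\tau_\alpha(g)\ge t$ exactly when $\{g\ge t\}$ contains a piece with core $\alpha$.

**Lemma 3.** *The set $\{y\in Z:g(y)>\widehat g(y)\}$ has mass less than $m^{-w/2}$.*

*Proof.* Otherwise it contains a $w$-piece $D$, with some core $\alpha$. A minimizer $y$ of $g$ on $D$ satisfies $g(y)\le\tau_\alpha(g)\le\widehat g(y)$, a contradiction. ∎

We apply this lemma along a sequence $g_1,\dots,g_N:Y\to\mathbb R$ with $N\le2^{O(q)}$, using width $w_1$. Set $Y_0=Y$. At position $j$, take the envelope of the restriction of $g_j$ to $Y_{j-1}$. Denote its values $\tau_\alpha$ by $\tau_{j,\alpha}$. For each finite value, fix a piece $D_{j,\alpha}\subseteq Y_{j-1}$ attaining it. Let $Y_j=\{y\in Y_{j-1}:g_j(y)\le\widehat g_j(y)\}$. For each $y\in Y_j$, fix a pattern $\alpha_j(y)$ with

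$$y\in[\alpha_j(y)],\qquad g_j(y)\le\tau_{j,\alpha_j(y)}. \tag{4}$$

None of these objects depends on $c$. By Lemma 3, $Y\setminus Y_N$ has mass at most $Nm^{-w_1/2}=o(1)$.

**Definition 4 (Safe bound).** Given $c$, a number $u$ is *safe at $j$* if $\tau_{j,\alpha}\le u$ for every admissible $\alpha$ of width at most $w_1$.

**Lemma 4.** *(i) If $\{g_j>u\}$ is empty, or lies in $[\beta]$ for an inadmissible $\beta$, then $u$ is safe at $j$. (ii) If $\{g_j>0\}$ has mass at least $1/100$, then no $u\le0$ is safe at $j$.*

*Proof.* (i) Suppose $\tau_{j,\alpha}>u$. Then $D_{j,\alpha}\subseteq\{g_j>u\}\subseteq[\beta]$. No coordinate outside the core is constant on a piece, because $w_1m^{-1/2}<1$. So $\alpha$ extends $\beta$ and is inadmissible.

(ii) The set $\{g_j>0\}\cap Y_{j-1}$ has mass at least $1/200$. It is therefore a piece with empty core, and $\tau_{j,\emptyset}>0$. ∎

Both lower bounds show that, for almost every table, the verifier derives only safe bounds.

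## 5 Intervals versus linear relaxations

Consider a grid with rows $i\in[q+1]$ and columns $a\in[q]$. The Boolean variables are $R_{i,a}$ for $a<q$ and $C_{i,a}$ for $i\le q$. Fix the boundary constants $R_{i,0}=C_{0,a}=1$ and $R_{i,q}=C_{q+1,a}=0$. For each cell define

$$\varphi_{i,a}=(R_{i,a-1}-R_{i,a})-(C_{i-1,a}-C_{i,a}).$$

For all real values of the variables, telescoping gives

$$\sum_{i,a}\varphi_{i,a}=(q+1)-q=1. \tag{5}$$

A partial matching between rows and columns assigns values to some of the variables. If row $i$ is matched to column $a$, it sets $R_{i,b}=\mathbf 1[b<a]$ and $C_{k,a}=\mathbf 1[k<i]$ for all $b$ and $k$. An assignment to at most $q$ variables is *admissible* if it is a restriction of such an assignment.

We need two properties. First, an admissible assignment to the variables of $\varphi_{i,a}$ makes it zero. Second, an admissible assignment extends admissibly to any larger set of at most $q$ variables. To see this, keep at most one matching edge per assigned variable and add edges as needed. A free row and a free column exist while there are fewer than $q$ edges.

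**The first task.** The examples $x^+(c)$ and $x^-(y)$ have two kinds of coordinates. In the table, $\alpha$ ranges over the patterns on the variables of $\varphi_{i,a}$.

| Coordinate | $x^+(c)$ | $x^-(y)$ |
|---|---|---|
| cell $(i,a,\alpha)$ | $-1$ if $\varphi_{i,a}(c(\alpha))\ne0$, else $0$ | $1$ if $y\in[\alpha]$, else $-1$ |
| entry $(j,k)\in[n]\times[m]$ | $2c_{j,k}-1$ | $0$ |

The dimension satisfies $d\le q^{700}$, so $2^q=2^{d^{\Omega(1)}}$.

**Theorem 1.** *Let $1/2\le\rho<1$. On the first task:*

*(a) A network with three hidden layers and size $O(d)$ is certified on every example by the triangle verifier. For $\rho=1/2$, all its neurons are stable on every box, so Fast-Lin, CROWN and DeepPoly also certify every example.*

*(b) Every network of size at most $2^q$ has IBP certified accuracy at most $0.51$.*

*Proof of (a).* The first two layers apply to every coordinate the map

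$$X=\Big(1-\Big(\frac12-\frac{x}{2(1-\rho)}\Big)_+\Big)_+. \tag{6}$$

Both IBP and the triangle verifier derive $X=1$ if the coordinate of the example is $1$, $X=0$ if it is $-1$, and $X\in[0,1]$ if it is $0$. For $\rho=1/2$, both neurons in (6) are stable in all three cases.

Let $\Phi_{i,a,\alpha}$ be $\varphi_{i,a}$ with each variable $j$ replaced by $X_{(j,\alpha_j)}$, and consider

$$F=\sum_{i,a,\alpha}X_{(i,a,\alpha)}\,\Phi_{i,a,\alpha}.$$

The network outputs $1/2-F$, with every product $XX'$ of a cell variable and an entry variable replaced by $X_+-(X-X')_+$. On every box, one factor is fixed to 0 or 1 and the other lies in $[0,1]$. So the replacement equals the product, and its neurons are stable.

On a positive box, the entry variables equal $c$, and each summand of $F$ has a zero factor. On a negative box, the cell variables select one pattern per cell, and $F$ is the left side of (5) evaluated at $(X_{(j,y_j)})_j$. The relaxed output is therefore identically $1/2$ in the first case and $-1/2$ in the second. ∎

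*Proof of (b).* List the gates and their negatives in topological order. For the $j$-th item, let $g_j(y)$ be the lower end of its interval on the box of $x^-(y)$. Let $u_j$ be the upper end of its interval on the box of $x^+(c)$. The *predecessors* of an item are the arguments of its gate, with both signs. There are at most four.

If $g_i(y)\le u_i$ for all predecessors $i$ of a non-input item $j$, then the two intervals of each argument intersect. The two intervals of the gate then intersect as well, so $g_j(y)\le u_j$.

Apply the construction of Section 4 to $(g_j)$. Consider a piece $D_{j,\alpha}$, with $\alpha$ on $I$, and an admissible $\zeta\in\{0,1\}^I$. For $y\in D_{j,\alpha}$, let $J(y)$ be the union of $I$ and the index sets of $\alpha_i(y)$ over the predecessors $i$. Since $|J(y)|\le5w_1\le q$, we can fix $\zeta_y\in\{0,1\}^n$ that extends $\zeta$ and is admissible on $J(y)$.

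Call $c$ *good* if the bound of Lemma 2 holds for all $j,\alpha,\zeta,T$, with $\omega(y)=\chi_T(\zeta_y)$. There are $2^{O(q^2)}$ conditions, so a fraction $1-o(1)$ of the tables is good. We show by induction that, for good $c$, every $u_j$ is safe at $j$.

**Base Case (Input).** Since $2\rho\ge1$, the inequality $g_j(y)>u_j$ requires the two examples to differ by 2 in this coordinate. This happens only in a cell coordinate $(i,a,\beta)$ with $\varphi_{i,a}(c(\beta))\ne0$ and $y\in[\beta]$. Such a $\beta$ is inadmissible, so Lemma 4(i) applies.

**Inductive Step (Gate).** Let $\alpha$ be admissible with $\tau_{j,\alpha}$ finite. Put $D=D_{j,\alpha}$ and $\zeta=c(\alpha)$. By (3),

$$2^{n-|I|}\Pr_{y\in D}[c(y)=\zeta_y]=\sum_{T\subseteq[n]\setminus I}\mathbb E_{y\in D}\,\chi_T(\zeta_y)\chi_T(c(y))\ge\frac12.$$

So some $y\in D$ has $\alpha_i(y)$ admissible for every predecessor $i$. By (4) and the inductive hypothesis, $g_i(y)\le u_i$ for all of them. Hence $\tau_{j,\alpha}\le g_j(y)\le u_j$.

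Finally, let $j$ be the position of $-f$. If at least 1% of the negative examples are certified, then $\{g_j>0\}$ has mass at least $1/100$. Lemma 4(ii) gives $u_j>0$ for every good $c$, so only a fraction $o(1)$ of the positive examples is certified. In either case the certified accuracy is at most $0.51$. ∎

**Remark 1.** The proof of (b) uses no property of the ReLU. It applies to arbitrary activations with one or two arguments, including MaxMin and multiplication.

## 6 Linear versus semidefinite relaxations

We now keep only the variables $R_{i,a}$, with the same boundary constants. For a set $I$ of at most $q$ variables, define a distribution $\pi_I$ as follows. Choose a uniformly random injection $\iota$ from the rows meeting $I$ into $[q]$, and set $R_{i,a}=\mathbf 1[a<\iota(i)]$. These distributions are consistent under marginalization.

In this section, an assignment to $I$ is *admissible* if its probability under $\pi_I$ is positive. That probability is then at least $q^{-|I|}$.

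**The second task.** There is one coordinate for each set $E=[\alpha]\cup[\beta]$, where $\alpha$ and $\beta$ are patterns on the same set of at most four variables. This includes $E=[\alpha]$ and $E=Y$. Define

$$x^-(y)_E=\begin{cases}1&y\in E,\\-1&y\notin E,\end{cases}\qquad x^+(c)_E=\begin{cases}1&E=Y,\\-1&E=[\alpha]\text{ with }\alpha\text{ inadmissible},\\0&\text{otherwise.}\end{cases}$$

Again $d\le q^{700}$.

**Theorem 2.** *Let $1/2\le\rho<1$. On the second task:*

*(a) A network with three hidden layers and size $O(d)$ is certified on every example by the SDP verifier, with margin $d^{-O(1)}$.*

*(b) Let $\kappa\ge1$. For every network of size $S$ with $(5S)^\kappa\le2^q$, linear certificates of order $\kappa$ and length at most $2^q$ achieve certified accuracy at most $0.51$.*

We prove (a) first. We then construct the functional needed for (b).

### 6.1 A small network with semidefinite certificates

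*Proof of Theorem 2(a).* For $s\in\mathbb R^d$, put $X_E=(s_E+s_Y)/2$ and abbreviate $X_{[\alpha]}$ to $X_\alpha$. Let $V$ be the subspace defined by

$$X_{[\alpha]\cup[\beta]}=X_\alpha+X_\beta\quad(\alpha\ne\beta),\qquad X_\alpha=\sum_{\gamma\in[m]^J,\ \gamma_I=\alpha}X_\gamma, \tag{7}$$

where $\alpha,\beta$ are patterns on $I\subseteq J$ and $|J|\le4$. Every $x^-(y)$ lies in $V$. Let $\Pi$ be the orthogonal projection onto $V$.

The network computes $X$ by (6), and sets $s=2X-1$ and $p=\Pi s$. It outputs

$$f=d-\delta-\sum_E\big((p_E)_++(-p_E)_+\big),$$

where $\delta>0$ is chosen below. From now on, the same letters denote the vectors of a feasible SDP solution.

On a negative box, the interval constraints force $s_E=x^-(y)_E\,e$. Thus $p_E=\pm e$, and (2) gives $\langle f,e\rangle\le-\delta$.

On a positive box, the interval constraints give $\|s_E\|\le1$, $s_Y=e$, and $X_\alpha=0$ for inadmissible $\alpha$. The last constraint in (2) reads $\|z-p/2\|=\|p\|/2$, and so $\langle z,e\rangle\le(\langle p,e\rangle+\|p\|)/2$. It follows that

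$$\langle f,e\rangle\ge d-\delta-\sum_E\|p_E\|.$$

Suppose that $\langle f,e\rangle\le\delta$. Cauchy–Schwarz gives $\sum_E\|p_E\|^2\ge d-4\delta$. Since $\Pi$ is an orthogonal projection,

$$\sum_E\|s_E-p_E\|^2+\sum_E\big(1-\|s_E\|^2\big)\le4\delta.$$

Write $\approx$ and $\gtrsim$ for relations that hold up to an additive error $d^{O(1)}\sqrt\delta$. The first sum shows that the equations (7) hold approximately. The second shows that $\|X_E\|^2\approx\langle X_E,e\rangle$. Applying this to $[\alpha]$, $[\beta]$ and their union gives $\langle X_\alpha,X_\beta\rangle\approx0$ for distinct patterns on the same set.

For $g:Y\to\{0,1\}$ depending on at most four coordinates, let $X[g]=\sum_\alpha g(\alpha)X_\alpha$, summed over the patterns on those coordinates. In particular, $X[1]=e$. If $g$ and $g'$ both depend only on $J$, with $|J|\le4$, then (7) and approximate orthogonality give

$$\langle X[g],X[g']\rangle\approx\sum_{\gamma\in[m]^J}g(\gamma)g'(\gamma)\|X_\gamma\|^2. \tag{8}$$

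Regard each $R_{i,a}$ as a function of $y$ through $c(y)$, and put $H_{i,a}=R_{i,a-1}(1-R_{i,a})$. For $i\ne i'$, a pattern on the variables of $H_{i,a}H_{i',a}$ that makes this product 1 is inadmissible. By (8), the vectors $X[H_{i,a}]$ for fixed $a$ are approximately orthogonal, and

$$0\le\Big\|e-\sum_iX[H_{i,a}]\Big\|^2\approx1-\sum_i\langle X[H_{i,a}],e\rangle.$$

On the other hand, $H_{i,a}\ge R_{i,a-1}-R_{i,a}$ pointwise. Using (8) with $g'=1$ and telescoping,

$$\sum_a\langle X[H_{i,a}],e\rangle\gtrsim1\qquad\text{for every row }i.$$

Summing over the $q$ columns and over the $q+1$ rows yields $q\gtrsim q+1$. This is false for $\delta=d^{-K}$ with a large enough constant $K$. Hence $\langle f,e\rangle>\delta$. ∎

### 6.2 An exact fooling functional

The coefficients in (1) are unbounded, so approximate inequalities are not enough. The three properties in the next lemma hold without error.

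**Lemma 5.** *Let $\mathcal H$ be a family of at most $m^{w_2/4}$ nonnegative functions on $Y$. For a fraction $1-o(1)$ of the tables $c$, there is a linear functional $L$ on $\mathbb R^Y$ such that every $h\in\mathcal H$ satisfies:*

1. *$L(h)\ge0$.*
2. *$L(h)=0$ if $h$ is supported in $[\beta]$ for an inadmissible $\beta$ of width at most $w_2$.*
3. *$L(h)>0$ if $h$ is the indicator of a $w_1$-piece with admissible core.*

*Proof.* All envelopes in this proof use $Z=Y$ and width $w_2$. Each $[\alpha]$ with $|\alpha|\le w_2$ is a piece, so the values $\tau_\alpha(g)$ are finite and continuous in $g$. Steps 1 and 2 do not depend on $c$.

**Step 1 (Reweighting).** We construct $\mu:Y\to[0,1]$ such that

$$\mu h\le2\,\widehat{\mu h}\ \text{ for all }h\in\mathcal H,\qquad\operatorname{mass}\{\mu<1\}\le m^{-w_2/4}. \tag{9}$$

Start from $\mu\equiv1$ and cycle forever through the pairs $(h,y)$. Halve $\mu(y)$ whenever $(\mu h)(y)>2\,\widehat{\mu h}(y)$.

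After a halving we still have $(\mu h)(y)>\widehat{\mu h}(y)$. This persists until $\mu(y)$ is halved again, because envelopes only decrease. At every time, therefore, each $y$ with $\mu(y)<1$ lies in $\{\mu h>\widehat{\mu h}\}$ for some $h$. By Lemma 3, these points have mass at most $|\mathcal H|m^{-w_2/2}\le m^{-w_2/4}$.

Let $\mu$ be the pointwise limit. The sets $\{\mu<1\}$ increase with time, so the mass bound passes to the limit. If $\mu(y)$ is halved infinitely often, its limit is 0 and the first inequality of (9) is trivial at $y$. Otherwise that inequality holds at all late visits, and it passes to the limit by continuity.

**Step 2 (Decompositions).** For each $g=\mu h$ and each $y$, fix a pattern $\alpha_g(y)$ attaining $\widehat g(y)$. Let $\mathcal A$ consist of all these functions $g$ and all functions

$$\big(g-2\tau_\alpha(g)\big)_+\,\mathbf 1[\alpha_g=\beta],\qquad|\alpha|,|\beta|\le w_2.$$

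The displayed function is supported in $[\beta]$. We have $|\mathcal A|\le m^{5w_2}=q^{4q}$.

For each $g$ and $\alpha$ with $\tau_\alpha(g)>0$, fix a piece $D^*$ attaining $\tau_\alpha(g)$. The function $g^\alpha=\min\{g/(2\tau_\alpha(g)),1\}$ is at least $1/2$ on $D^*$. Start from $g^\alpha-\frac12\mathbf 1_{D^*}$. While the support contains a $w_3$-piece $D$, subtract the largest multiple of $\mathbf 1_D$ that keeps the function nonnegative. Each step shrinks the support. After at most $|Y|$ steps we obtain

$$g^\alpha=\tfrac12\mathbf 1_{D^*}+\sum_D\lambda_D\mathbf 1_D+r,\qquad\lambda_D\ge0,\quad0\le r\le1. \tag{10}$$

By Lemma 1, the support of $r$ has mass less than $m^{-w_3/2}=q^{-20q}$.

**Step 3 (A signed density).** Define

$$\psi(z)=\sum_{|U|\le q}\big(\mathbb E_{\pi_U}\chi_U\big)\,\chi_U(z).$$

Then $|\psi|\le(n+1)^q\le q^{3q}$. Let $\alpha$ be a pattern on $I$ with $|I|\le q/2$. On $[\alpha]$ we can expand

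$$\psi(c(y))=\sum_{T\subseteq[n]\setminus I}b_T\,\chi_T(c(y)),\qquad|b_T|\le2^{|I|}. \tag{11}$$

For $|T|\le q/2$, every set $U=T\cup I'$ with $I'\subseteq I$ occurs in $\psi$. Consistency of the distributions then gives

$$b_T=2^{|I|}\,\mathbb E_{z\sim\pi_{I\cup T}}\big[\mathbf 1[z_I=c(\alpha)]\,\chi_T(z)\big],\qquad|b_T|\le b_\emptyset=2^{|I|}\pi_I(c(\alpha)). \tag{12}$$

Require $c$ to satisfy the bound of Lemma 2, with $\omega=1$, for every $T$ and every piece in (10). There are $2^{O(q^2\log q)}$ conditions, so this excludes a fraction $o(1)$ of the tables. By (3), (11) and (12), each such piece $D$, with core $\alpha$ on $I$, satisfies

$$\mathbb E_{y\in D}\,\psi(c(y))\ge\tfrac12\pi_I(c(\alpha))-q^{-3q}. \tag{13}$$

**Step 4 (Exact correction).** Give $\mathbb R^Y$ the inner product of the uniform measure. Let $W$ be the span of the functions $A\cdot\mathbf 1_{[\gamma]}$ with $A\in\mathcal A$ and $|\gamma|\le n-q/2$. This space does not depend on $c$, and

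$$\frac{\dim W}{|Y|}\le|\mathcal A|\sum_{k\ge q/2}\binom nk m^{-k}\le q^{4q}q^{-38q}=q^{-34q}.$$

Put $\theta(y)=\chi_{[n]}(c(y))$, and let $\theta_W$ be its orthogonal projection onto $W$. Since $\mathbb E_c\,\theta(y)\theta(y')=\mathbf 1[y=y']$, we have $\mathbb E_c\|\theta_W\|^2=\dim W/|Y|$. By Markov's inequality, we may assume $\|\theta_W\|\le q^{-10q}$ after excluding another fraction $o(1)$ of the tables. Define

$$\Lambda(g)=\mathbb E_y\big[(\theta-\theta_W)(y)\,\theta(y)\,\psi(c(y))\,g(y)\big],\qquad L(h)=\Lambda(\mu h).$$

Because $\theta^2=1$, every $g$ with $|g|\le1$ satisfies

$$\big|\Lambda(g)-\mathbb E_y\,\psi(c(y))g(y)\big|\le q^{3q}q^{-10q}=q^{-7q}. \tag{14}$$

Now let $A\in\mathcal A$ be supported in $[\beta]$, where $\beta$ is inadmissible and $|\beta|\le w_2$. By (12), the expansion (11) on $[\beta]$ contains only terms with $|T|>q/2$. For each of them,

$$\theta(y)\,\chi_T(c(y))\,A(y)=\chi_{[n]\setminus T}(c(y))\,A(y).$$

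The right side belongs to $W$, so it is orthogonal to $\theta-\theta_W$. Hence $\Lambda(A)=0$. Taking $A=\mu h$ proves property 2.

**Step 5 (Positivity).** Let $g=\mu h$. Choose $\alpha$ maximizing $\tau_\alpha(g)$ among the admissible patterns of width at most $w_2$, and call the maximum $M$. If $g(y)>2M$, then (9) gives $\widehat g(y)>M$, so $\alpha_g(y)$ is inadmissible. Thus $(g-2M)_+$ is a sum of members of $\mathcal A$ supported on inadmissible patterns. By Step 4,

$$L(h)=\Lambda\big(\min\{g,2M\}\big).$$

If $M=0$, this is zero. If $M>0$, it equals $2M\Lambda(g^\alpha)$. In (10), the piece $D^*$ has mass at least $m^{-w_2}$ and an admissible core. The weighted masses of all pieces sum to at most 1. So (13) and (14) give

$$\Lambda(g^\alpha)\ge\tfrac14m^{-w_2}q^{-w_2}-q^{-3q}-q^{3q}q^{-20q}-q^{-7q}>0,$$

since $m^{-w_2}q^{-w_2}=q^{-0.81q}$. This proves property 1, with strict inequality whenever $M>0$.

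Finally, let $h=\mathbf 1_D$ for a $w_1$-piece $D$ with admissible core. By (9) and $w_2/4=5w_1$, the set $D\cap\{\mu=1\}$ contains at least half of $D$. It is therefore a $w_2$-piece with the same core. Hence $M\ge1$, which proves property 3. ∎

### 6.3 The lower bound for linear certificates

*Proof of Theorem 2(b).* Regard features, templates and guards as functions on $Y$ by evaluating them at $x^-(y)/2$. This point lies in the box of $x^-(y)$.

Form a sequence $g_1,\dots,g_N$ by repeating the list of all templates $2^q$ times, so that $N\le4^q$. We assign the $t$-th inequality of a certificate to the position of its template in the $t$-th repetition. In this way one sequence accommodates the certificates of all boxes.

Apply the construction of Section 4. For each piece $D=D_{j,\alpha}$, place in $\mathcal H$ the functions

$$\mathbf 1_D(g_j-\tau_{j,\alpha}),\qquad\mathbf 1_DG,\qquad\mathbf 1_DG|p|,$$

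$$\mathbf 1_DG\,\mathbf 1[\alpha_i=\beta],\qquad\mathbf 1_DG\,\mathbf 1[\alpha_i=\beta]\,(\tau_{i,\beta}-g_i).$$

Here $G$ ranges over the guards, including the constant 1, and $p$ over the pre-activations. The pair $(i,\beta)$ ranges over $i<j$ with $\tau_{i,\beta}$ finite. All these functions are nonnegative, by the choice of $D$, by (4), and because $D\subseteq Y_{j-1}\subseteq Y_i$. Their number is at most $2^{O(q)}m^{4w_1}\le m^{w_2/4}$.

Fix a table $c$ for which Lemma 5 provides a functional $L$. Consider a certificate on the box of $x^+(c)$, with its inequalities indexed by their positions. We show by induction that each of its bounds $u_j$ is safe at $j$.

**Base Case (Face).** The coordinates of $x^-(y)/2$ are $\pm1/2$, and the coordinate $E=Y$ equals $1/2$. Since $\rho\ge1/2$, the only faces that this point can violate are $x_E\le-1+\rho$ with $E=[\beta]$ and $\beta$ inadmissible. A violation requires $y\in[\beta]$, so Lemma 4(i) applies.

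**Inductive Step (Derived inequality).** Suppose that $\tau_{j,\alpha}>u_j$ for an admissible $\alpha$, and let $D=D_{j,\alpha}$. Multiply (1) by $\mathbf 1_D$ and apply $L$. By properties 1 and 3, the left side becomes

$$-(\tau_{j,\alpha}-u_j)\,L(\mathbf 1_D)-L\big(\mathbf 1_D(g_j-\tau_{j,\alpha})\big)<0.$$

On the right side, the terms with $\sigma_k=1$ or $\sigma_k=|p|$ are nonnegative by property 1. For a term with $\sigma_k=u_i-g_i$, write $h_\beta=\mathbf 1_DG_k\mathbf 1[\alpha_i=\beta]$. Then

$$L\big(\mathbf 1_DG_k(u_i-g_i)\big)=\sum_\beta\Big((u_i-\tau_{i,\beta})\,L(h_\beta)+L\big(h_\beta(\tau_{i,\beta}-g_i)\big)\Big).$$

The second summand is nonnegative by property 1. If $\beta$ is admissible, the first is nonnegative by property 1 and the inductive hypothesis. If $\beta$ is inadmissible, the first is zero by property 2. So the right side is nonnegative, a contradiction.

To conclude, suppose that at least 1% of the negative examples are certified. By soundness, $-f>0$ on a subset of $Y$ of mass at least $1/100$. By Lemma 4(ii), no negative bound on $-f$ is safe. Hence $x^+(c)$ has no certificate, for a fraction $1-o(1)$ of the tables. In either case the certified accuracy is at most $0.51$. ∎

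**Corollary 2.1.** *On the second task, the triangle verifier needs size greater than $2^q/5$ to exceed 51% certified accuracy. The multi-neuron verifiers of Section 2 need size $2^{d^{\Omega(1)}}$, even if they use every group of at most $\sqrt q=d^{\Omega(1)}$ neurons.*

*Proof.* By Proposition 1, these verifiers produce linear certificates of length at most $(5S)^\kappa$. Theorem 2(b) then forces $S>2^{q/\kappa}/5$. ∎

## 7 Conclusions and Future Work

Interval, linear and semidefinite verifiers differ exponentially in the size of the networks they need. The first gap appears even when the small network has no unstable neuron. The second shows that changing the network cannot remove the advantage of semidefinite relaxations over the linear relaxations of Section 2.

The main remaining question is whether the SDP verifier itself admits an unconditional exponential lower bound for arbitrary depth and weights. Our approach would require a version of Lemma 5 that is nonnegative on the square of every function in a given subspace.

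### 7.1 Limitations

The tasks are synthetic, the exponents are small, and the bounds take effect only in very high dimension. The results concern the existence of networks and say nothing about training. Definition 1 does not include unrestricted branch and bound, or intermediate bounds along arbitrary box-dependent directions. Finally, the gap in certified radius is a factor of two, which is the most these tasks allow. Below radius $1/2$, a small network can detect the zero coordinates of an example exactly, and IBP certifies both tasks.

## References

Anderson, R.; Huchette, J.; Ma, W.; Tjandraatmadja, C.; and Vielma, J. P. 2020. Strong mixed-integer programming formulations for trained neural networks. *Mathematical Programming*.

Baader, M.; Mirman, M.; and Vechev, M. 2020. Universal approximation with certified networks. *ICLR*.

Baader, M.; Müller, M. N.; Mao, Y.; and Vechev, M. 2024. Expressivity of ReLU-networks under convex relaxations. *ICLR*.

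Batten, B.; Kouvaros, P.; Lomuscio, A.; and Zheng, Y. 2021. Efficient neural network verification via layer-based semidefinite relaxations and linear cuts. *IJCAI*.

Daniele, A., and van Krieken, E. 2025. Gradient-based optimization on Gödel logic as discrete local search. arXiv:2503.01817.

Dantchev, S.; Martin, B.; and Rhodes, M. 2009. Tight rank lower bounds for the Sherali–Adams proof system. *Theoretical Computer Science*.

de Oliveira Oliveira, M., and Pudlák, P. 2019. Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory*.

Garg, A.; Göös, M.; Kamath, P.; and Sokolov, D. 2018. Monotone circuit lower bounds from resolution. *STOC*.

Göös, M.; Kamath, P.; Robere, R.; and Sokolov, D. 2019. Adventures in monotone complexity and TFNP. *ITCS*.

Göös, M.; Lovett, S.; Meka, R.; Watson, T.; and Zuckerman, D. 2016. Rectangles are nonnegative juntas. *SIAM Journal on Computing*.

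Gowal, S., et al. 2018. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715.

Grigoriev, D.; Hirsch, E. A.; and Pasechnik, D. V. 2002. Complexity of semialgebraic proofs. *Moscow Mathematical Journal*.

Hrubeš, P. 2020. On ε-sensitive monotone computations. *Computational Complexity*.

Ikenmeyer, C.; Komarath, B.; Lenzen, C.; Lysikov, V.; Mokhov, A.; and Sreenivasaiah, K. 2019. On the complexity of hazard-free circuits. *Journal of the ACM*.

Jovanović, N.; Balunović, M.; Baader, M.; and Vechev, M. 2022. On the paradox of certified training. *TMLR*.

Kothari, P. K.; Meka, R.; and Raghavendra, P. 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*.

Lovett, S.; Meka, R.; Mertz, I.; Pitassi, T.; and Zhang, J. 2022. Lifting with sunflowers. *ITCS*.

Mao, Y.; Zhang, Y.; and Vechev, M. 2024. Multi-neuron unleashes expressivity of ReLU networks under convex relaxation. arXiv:2410.06816.

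Mirman, M.; Baader, M.; and Vechev, M. 2022. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235.

Müller, M. N.; Makarchuk, G.; Singh, G.; Püschel, M.; and Vechev, M. 2022. PRIMA: General and precise neural network certification via scalable convex hull approximations. *POPL*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Pitassi, T., and Robere, R. 2018. Lifting Nullstellensatz to monotone span programs over any field. *STOC*.

Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*.

Raghunathan, A.; Steinhardt, J.; and Liang, P. 2018. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*.

Salman, H.; Yang, G.; Zhang, H.; Hsieh, C.-J.; and Zhang, P. 2019. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*.

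Singh, G.; Gehr, T.; Püschel, M.; and Vechev, M. 2019a. An abstract domain for certifying neural networks. *POPL*.

Singh, G.; Ganvir, R.; Püschel, M.; and Vechev, M. 2019b. Beyond the single neuron convex barrier for neural network certification. *NeurIPS*.

Wang, Z.; Albarghouthi, A.; Prakriya, G.; and Jha, S. 2022. Interval universal approximation for neural networks. *POPL*.

Weng, T.-W., et al. 2018. Towards fast computation of certified robustness for ReLU networks. *ICML*.

Zhang, H.; Weng, T.-W.; Chen, P.-Y.; Hsieh, C.-J.; and Daniel, L. 2018. Efficient neural network robustness certification with general activation functions. *NeurIPS*.
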